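# A critical Bernstein ellipse for computing the pseudospectra of one-dimensional Schrödinger operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous method of Deng, Liu, and Xu computes a resolvent norm $\|\mathcal R\|$ from polynomial approximations to the coefficients of an operator, and its error analysis calls for about $\log\|\mathcal R\|$ digits of them. We determine how far this requirement can be lowered for the Dirichlet operator $-h^2\,\mathrm d^2/\mathrm dx^2+V$ on $[-1,1]$, with $V$ analytic and $h\to0$. We consider points $z$ for which $z-V(x)\in[0,\infty)$ at exactly one, nondegenerate, point $x$. The answer is decided by an explicit Bernstein ellipse. If the error in $V$ is known to be analytic and bounded only in a smaller ellipse, every method needs at least a constant times $1/h$ digits. Under a further nondegeneracy condition this is a fixed fraction of $\log\|\mathcal R\|$, whereas in any larger ellipse $O(\log\log\|\mathcal R\|)$ digits determine the norm. The lower bound comes from an explicit polynomial that creates a complex turning point.

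## 1. Introduction

Surveying his own work in 1900, Paul Painlevé remarked [10] that

> *between two truths of the real domain, the easiest and shortest path quite often passes through the complex domain.*

We shall see that the accuracy with which pseudospectra can be computed depends on whether such a path is open.

The method of Deng, Liu, and Xu [6] replaces the variable coefficients of an operator by finite Legendre series and applies the Lanczos process to $\mathcal R^*\mathcal R$, where $\mathcal R$ is the resolvent. Its relative error is estimated as machine epsilon times $\|\mathcal R\|$, and this is described as nearly optimal. When the product exceeds one, the advice in [6, §4.3] is to start again in higher precision, including the approximation of the coefficients. Two things are left open. (1) The estimate concerns one algorithm, and no lower bound for others is proved. (2) It uses only the size of the coefficient error. Yet rounding a Legendre series produces a polynomial error, and truncating the series of an analytic function produces an error that is analytic in a Bernstein ellipse.

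For semiclassical Schrödinger operators, Davies [3] constructed pseudomodes, and Dencker, Sjöstrand, and Zworski [5] proved exponential resolvent growth in the analytic case. Aslanyan and Davies [1] related the condition number of an eigenvalue to its first-order response to bounded potentials. Hager [8] showed that tiny random potentials redistribute the eigenvalues according to a Weyl law; see also [14]. These potentials oscillate on the scale of the wavelength $h$. I know of no sharp threshold for errors that vary more slowly. The loss of digits in analytic continuation itself is quantified in [4, 15].

This paper finds the threshold for Dirichlet operators with analytic potentials, as $h\to0$. To each *simple* point $z$, meaning one with a single nondegenerate crossing as defined in Section 2, we attach a critical ellipse parameter $\rho_*>1$.

1. If the error is analytic and bounded in an ellipse with parameter $\rho<\rho_*$, then at least $c/h$ digits are necessary. When the number of digits tends to infinity but is $o(1/h)$, we find the exact exponential range of the resolvent norms consistent with the data. In particular, $z$ may be an eigenvalue.
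2. If $z$ is also *regular* and $\rho>\rho_*$, then $O(\log(1/h))$ digits suffice, although $\log\|\mathcal R\|\asymp1/h$.
3. At a regular point, polynomial errors of degree $m$ cost $(1+o(1))\,m\log\rho_*$ digits when $\log(1/h)\ll m\ll1/h$.
4. For $m\ge C/h$ and any bounded potential with sufficiently large resolvent norm, the requirement in [6] is optimal up to $O(1)$ digits.

Our tools are classical: Olver's bounds for the Liouville–Green approximation [9], and reflection at a complex turning point, which goes back to Pokrovskii and Khalatnikov [11] (see also [7]). Shkalikov [13] used such methods for the limiting spectra of related operators. The main new step is the construction of a turning point by a polynomial of asymptotically least possible size.

Throughout, $V$ is analytic in a simply connected domain $\Omega\supset[-1,1]$, $z$ is fixed, and $Q=V-z$. On $L^2(-1,1)$, with Dirichlet conditions, let
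$$
\mathcal L_q=-h^2\frac{\mathrm d^2}{\mathrm dx^2}+V+q,\qquad \mathcal R_q=(\mathcal L_q-z)^{-1},
$$
with $\|\mathcal R_q\|=\infty$ if $z$ is an eigenvalue. For functions, $\|q\|$ is the supremum norm on $[-1,1]$. Writing $x=(w+w^{-1})/2$ with $|w|\ge1$, we set $\varrho(x)=|w|$ and $E_\rho=\{x:\varrho(x)\le\rho\}$. Digits are counted in base $e$. The positive constants $c,C$ never depend on $h$ or $m$.

Section 2 defines the critical ellipse, and Section 3 reduces the resolvent norm to a Wronskian. The main theorems are proved in Section 4. We work out an example in Section 5, give two extensions in Section 6, and conclude in Section 7.

## 2. The critical ellipse

### 2.1. Arches

A *crossing* is a point $x_0\in[-1,1]$ with $Q(x_0)\in(-\infty,0]$. It is *nondegenerate* if $|x_0|<1$, $Q(x_0)\neq0$, and $\Im V'(x_0)\ne0$. We call $z$ *simple* if there is exactly one crossing and it is nondegenerate. We assume this until Section 6.

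The function $k=\sqrt Q$ is analytic near $[-1,1]$. On the interval, $\Re k$ vanishes only at $x_0$, where it has a simple zero. Choose the sign so that $\Re k>0$ to the left of $x_0$, and put
$$
S(x)=\int_{x_0}^xk,\qquad t_e=\min\{-\Re S(-1),-\Re S(1)\}.
$$
Thus $\Re S$ rises to $0$ at $x_0$ and then falls. For $0\le t\le t_e$, let $x_-(t)\le x_+(t)$ be the points where $\Re S=-t$. Let $I_t$ be the vertical chord joining $S(x_-(t))$ to $S(x_+(t))$, and let $\Delta_t=\bigcup_{0\le s\le t}I_s$.

Call $t\in(0,t_e)$ *free* if there is an analytic map $X$ from a connected neighborhood of $\Delta_t$ into $\Omega$ with $X(S(x))=x$ on $[x_-(t),x_+(t)]$. Small $t$ are free because $k(x_0)\neq0$. Let $t_*$ be the supremum of the free $t$. The identity theorem gives
$$
Q(X)\,X'^2=1. \tag{2.1}
$$
The *arch* $\Gamma_t=X(I_t)$ is therefore a level curve of $\Re S$ that joins $x_-(t)$ to $x_+(t)$ and avoids the zeros of $Q$.

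**Lemma 2.1.** *For $0<t<t_*$ the arch $\Gamma_t$ is a simple arc. The function $r(t)=\max_{\Gamma_t}\varrho$ is continuous and strictly increasing, $r(0+)=1$, and*
$$
\log\varrho(X(\xi))\le\frac{-\Re\xi}{t}\,\log r(t),\qquad \xi\in\Delta_t. \tag{2.2}
$$

*Proof.* Suppose $X(\xi)=X(\xi')$ at distinct points of $I_t$. By (2.1), $X'(\xi)=\pm X'(\xi')$. With the minus sign, uniqueness for (2.1) gives $X(\xi+s)=X(\xi'-s)$, so $X'$ vanishes at the midpoint, which is impossible. With the plus sign, the arch contains a smooth Jordan curve. By (2.1), $Q$ has winding number $-2$ along it in the positive direction, contrary to the argument principle.

The left side of (2.2) is subharmonic and the right side is harmonic. The inequality holds on $I_t$, and the left side vanishes on the rest of $\partial\Delta_t$. This proves (2.2). An arch leaves the real axis transversally, so $r(t)>1$, and strict monotonicity follows from (2.2). Continuity and $r(0+)=1$ are immediate. $\square$

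The *critical ellipse* is the smallest one that contains all the arches. Its parameter is
$$
\rho_*=\lim_{t\uparrow t_*}r(t)\in(1,\infty].
$$
For $1<\rho<\rho_*$ we define $t_\rho$ by $r(t_\rho)=\rho$.

We call a simple point $z$ *regular* if the arches are stopped by a single obstacle. Precisely, $X$ must extend continuously to $\Delta_{t_*}$ with values in $\Omega$, and one of the following must hold.

- (a) $t_*<t_e$, and $Q\circ X$ vanishes at exactly one point of $I_{t_*}$, whose image is a simple zero of $Q$.
- (b) $t_*=t_e$, $\Re S(-1)\ne\Re S(1)$, and $Q\circ X$ has no zero on $I_{t_*}$.

In both cases $\rho_*<\infty$. The lower bound will not use regularity.

### 2.2. The number of digits required

Let $\mathcal P_m$ be the polynomials of degree at most $m$. Let $\mathcal A_\rho$ be the analytic functions bounded by $1$ in the interior of $E_\rho$. Bernstein's inequality and the two-constants theorem give
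$$
|q(x)|\le\|q\|\,\varrho(x)^m\quad(q\in\mathcal P_m),\qquad 
|q(x)|\le\|q\|^{\,1-\log\varrho(x)/\log\rho}\quad(q\in\mathcal A_\rho). \tag{2.3}
$$
In particular, every $q\in\mathcal P_m$ with $\|q\|\le\rho^{-m}$ belongs to $\mathcal A_\rho$.

For a class $\mathcal C$ of errors, let $d(\mathcal C,h)$ be the infimum of those $d\ge0$ for which
$$
\tfrac12\|\mathcal R_0\|\le\|\mathcal R_q\|\le2\|\mathcal R_0\|\qquad\text{whenever } q\in\mathcal C,\ \|q\|\le e^{-d}.
$$
A method that receives $V$ as an approximation to the true potential $V+q$ returns the same answer for all these $q$. Thus $d(\mathcal C,h)$ measures the accuracy required of the data, even if all later arithmetic is exact.

## 3. Reduction to a Wronskian

We write $Q+q=P+g$, where $P$ defines the phase and $g$ is treated as an error. Solutions of $h^2u''=(P+g)u$ are single-valued wherever we use them, since the components of the intersection of $\Omega$ with an open ellipse are simply connected.

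### 3.1. Ascending paths

Along a path on which $P\ne0$, let $\kappa=\sqrt P$ and $\Sigma'=\kappa$. The path is *ascending* if $\Re\Sigma$ is nondecreasing on it. For a solution $u$, set
$$
U=\kappa^{1/2}u,\qquad u_\pm=\tfrac12\left(U\pm hU'/\kappa\right),\qquad \mathbf u=(u_+,u_-).
$$
The Wronskian takes the form
$$
[u,v]:=\tfrac h2(u'v-uv')=u_+v_--u_-v_+ .
$$
The following is a version of Olver's estimate [9, Ch. 6].

**Lemma 3.1.** *For an ascending path from $a$ to $x$, put $\Lambda=(\Sigma(x)-\Sigma(a))/h$ and*
$$
\mathcal E=\int\left(h\left|\kappa^{-1/2}(\kappa^{-1/2})''\right|+\frac{|g|}{h|\kappa|}\right)|\mathrm dx| .
$$
*Then $\mathbf u(x)=e^{\Lambda}\big((u_+(a),e^{-2\Lambda}u_-(a))+\mathbf e\big)$, where $|\mathbf e|_1\le(e^{\mathcal E}-1)\,|\mathbf u(a)|_1$.*

*Proof.* With a dot for $\mathrm d/\mathrm d\Sigma$, we have $\ddot U=(h^{-2}+\omega)U$, where $\omega=g/(h^2P)-\kappa^{-3/2}(\kappa^{-1/2})''$. Hence
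$$
\dot u_\pm=\pm u_\pm/h\pm\tfrac12h\omega(u_++u_-).
$$
After the factor $e^{\Sigma/h}$ is removed, the diagonal part of this system has a propagator of norm at most $1$. Gronwall's inequality completes the proof. $\square$

The first term in the integrand of $\mathcal E$ is at most
$$
h\left(|P''||P|^{-3/2}+|P'|^2|P|^{-5/2}\right). \tag{3.1}
$$

### 3.2. The resolvent norm

Consider a sequence of problems with $h\to0$, $\|g\|=o(h)$, and $P\to Q$ uniformly in a complex neighborhood of $[-1,1]$. Eventually $P$ has a single nondegenerate crossing $\tilde x_0$, and $\tilde x_0\to x_0$. We take $\kappa\to k$ and $\Sigma(\tilde x_0)=0$, so that $\Sigma\to S$. On the real interval, $\mathcal E\to0$.

Let $\phi$ and $\psi$ be the solutions with components $e^{\Sigma/h}(1,-1)$ at $-1$ and at $1$, respectively. They vanish at these points. Put $W=[\phi,\psi]$.

**Lemma 3.2.** *If $W=o(h^{1/2})$, then $\|\mathcal R_q\|\asymp h^{-1/2}|W|^{-1}$.*

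*Proof.* If $W=0$, both sides are infinite. Otherwise $\mathcal R_q$ has the symmetric kernel equal to $\phi(x)\psi(y)/(2hW)$ for $x\le y$.

By Lemma 3.1, $\phi_+$ and $\psi_+$ tend to $1$ at $\tilde x_0$. Let $\alpha=\phi_+(\tilde x_0)/\psi_+(\tilde x_0)$ and $\chi=\phi-\alpha\psi$. At $\tilde x_0$ we have $\chi_+=0$ and $W=-\chi_-\psi_+$. Lemma 3.1, with $-\kappa$ in place of $\kappa$, gives $|\chi|\le C|W|e^{-\Re\Sigma/h}$ on $[-1,1]$.

Let $f=\phi/\alpha$ to the left of $\tilde x_0$ and $f=\psi$ to the right. Then $|f|\le Ce^{\Re\Sigma/h}$, with a matching lower bound near $\tilde x_0$. Since $-\Re\Sigma\asymp(x-\tilde x_0)^2$, we get $\|f\|_{L^2}^2\asymp h^{1/2}$.

For $x\le y$, the difference $\phi(x)\psi(y)-\alpha f(x)f(y)$ is zero if the points lie on opposite sides of $\tilde x_0$. It is $\chi(x)f(y)$ if both lie to the right, and $-f(x)\chi(y)$ if both lie to the left. It is therefore $O(|W|)$ in every case, and
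$$
\|\mathcal R_q\|=\frac{|\alpha|\,\|f\|_{L^2}^2}{2h|W|}+O(h^{-1}).\qquad\square
$$

### 3.3. Reflection at a turning point

We need the classical connection formula in a form that lets the potential vary along the sequence.

Let $x_1$ be a simple zero of $P$. Consider two ascending paths ending at $x_1$, along each of which $\Re\Sigma$ increases by at least a fixed positive amount. Suppose that their final arcs, out to a fixed distance from $x_1$, are level curves of $\Re\Sigma$. Suppose also that these arcs bound a sector at $x_1$ in which the two continuations of $\Sigma$ agree and $\Re\Sigma>\Re\Sigma(x_1)$. Let $\delta$ be the cube root of $h^2/P'(x_1)$ that bisects this sector, and write $x=x_1+\delta Y$.

**Lemma 3.3.** *Assume the following as $h\to0$.*

1. *$\delta\to0$, $\delta^2h^{-2}P\to Y$ locally uniformly in $Y$, and $\delta^2h^{-2}g\to0$ uniformly on the paths.*
2. *For every $B\ge1$, each path with its final arc in $|Y|\le B$ removed has $\limsup\mathcal E\le CB^{-3/2}$, with $C$ independent of $B$.*

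*If solutions $u$ and $v$ have components $e^{\Sigma/h}(1,O(1))$ at the initial points of the first and second path, respectively, then*
$$
|[u,v]|=(1+o(1))\,e^{2\Re\Sigma(x_1)/h}.
$$

*Proof.* Multiply both solutions by $(h/\delta)^{1/2}e^{-\Sigma(x_1)/h}$ and use $Y$ as the variable, with $h$ replaced by $1$. This multiplies their components by $e^{-\Sigma(x_1)/h}$, up to sign.

Fix a large $B$. By the first assumption, the final arcs converge to the segments $\arg Y=\pm\pi/3$, $|Y|\le B$. The equation on them converges to Airy's equation, and $(\Sigma-\Sigma(x_1))/h\to\frac23Y^{3/2}$, which is imaginary on both segments.

At $Y=Be^{\pm i\pi/3}$, the standard Airy asymptotics [9, Ch. 11] show that $A_\pm=\sqrt\pi(\mathrm{Bi}\mp i\,\mathrm{Ai})$ and $A_0=2\sqrt\pi\,\mathrm{Ai}$ have components
$$
e^{\frac23Y^{3/2}}(1,0)+O(B^{-3/2})\qquad\text{and}\qquad e^{-\frac23Y^{3/2}}(0,1)+O(B^{-3/2}).
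$$
Apply Lemma 3.1 up to the circle $|Y|=B$, and continuous dependence on the equation inside it. Up to signs and $o(1)$, the Cauchy data of the two rescaled solutions at $Y=0$ are those of
$$
(1+O(B^{-3/2}))A_\pm+O(B^{-3/2})A_0,
$$
one for each sign. Since $\mathrm{Ai}\,\mathrm{Bi}'-\mathrm{Ai}'\,\mathrm{Bi}=1/\pi$, we have $|[A_+,A_-]|=1$. Let $h\to0$ and then $B\to\infty$. $\square$

## 4. Construction, lower bound, and stability

### 4.1. Creating a turning point

We now close the arch that touches $\partial E_\rho$ by placing a zero of $Q+q$ at the point of contact. A single Chebyshev polynomial would create a ring of zeros whose reflections could cancel. We therefore localize it with a Fejér kernel.

**Lemma 4.1.** *Let $z$ be simple, $1<\rho<\rho_*$, and $0<\theta\le1/4$. For large $m$ there are $q_m\in\mathcal P_m$, independent of $h$, with $\|q_m\|\le C\rho^{-(1-2\theta)m}$ and the following property. For $P=Q+q_m$ and $g=0$,*
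$$
h\log|W|\to-2t_\rho\qquad\text{as } m\to\infty \text{ and } mh\to0 .
$$

*Proof. Step 1: the polynomial.* Put $t=t_\rho$. Choose $\xi_1\in I_t$ with $x_1=X(\xi_1)\in\partial E_\rho$, and let $w_1$ correspond to $x_1$. The point $\xi_1$ is not an endpoint of $I_t$. Near it, $w$ is a conformal function of $\xi$, and $|w|\le\rho$ on the side $\Re\xi\ge-t$ by (2.2). Hence
$$
\log(w/w_1)=-b(\xi-\xi_1)+O(|\xi-\xi_1|^2)\qquad\text{for some } b>0 .
$$
With $n=\lfloor\theta m\rfloor$, define
$$
K(\zeta)=\zeta^{m-2n+2}\left(\frac{1-\zeta^n}{n(1-\zeta)}\right)^2,\qquad 
p(x)=K\Big(\frac w{w_1}\Big)+K\Big(\frac1{ww_1}\Big),\qquad 
q_m=-\frac{Q(x_1)}{p(x_1)}\,p. \tag{4.1}
$$
Since $w^j+w^{-j}=2T_j(x)$, the function $p$ is a polynomial of degree $m$. For $|\zeta|\le1$ we have $|K(\zeta)|\le|\zeta|^{(1-2\theta)m}$. The second term of $p$ is thus at most $\rho^{-(1-2\theta)m}$ everywhere, and so is the first on $[-1,1]$. This gives $p(x_1)\to1$ and the bound on $\|q_m\|$. By (2.3), $P\to Q$ near the interval.

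Introduce $y=bm(\xi-\xi_1)$, and write $P=Q\,(1-F_m(y))$ at $x=X(\xi)$. Then $F_m(0)=1$ and, locally uniformly,
$$
F_m(y)\to F(y)=e^{-(1-2\theta)y}\left(\frac{1-e^{-\theta y}}{\theta y}\right)^2 .
$$
By (2.2), $|F_m|\le Ce^{-c\Re y}+o(1)$ on $\Delta_t$. Fix $L\ge5$ so that eventually $|F_m|\le1/2$ on the part of $\Delta_t$ where $\Re y\ge L$.

Prolong $I_t$ slightly at both ends to a fixed segment $J$. Let $\Pi$ be the rectangle $0\le\Re y\le L$ having $J$ as one side. Within distance $O(1/m)$ of $J$ we have $|w/w_1|\le1+C/m$. Because the arch is simple, we also have $|w-w_1|\ge|x-x_1|\ge c|\xi-\xi_1|$ there. Now (4.1) and Cauchy's estimates give
$$
|F_m|+|F_m'|+|F_m''|\le C(1+|y|)^{-2}\qquad\text{on }\Pi. \tag{4.2}
$$
The exponentially small second term of $p$ is absorbed because $|y|=O(m)$.

*Step 2: the limiting phase.* The function $F$ is the Laplace transform of a probability measure $\mu$ with a density on $[1-2\theta,1]$. Thus $|F(y)|<1$ for $\Re y\ge0$, $y\ne0$, and $F'(0)=-(1-\theta)$.

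In the expansion $\sqrt{1-F}=1-\sum_{j\ge1}\beta_jF^j$, the $\beta_j$ are positive, their sum is $1$, and $\beta_1=1/2$. So $\nu=\sum\beta_j\mu^{*j}$ is a probability measure on $[1/2,\infty)$, and
$$
\Xi(y):=\int_0^y\sqrt{1-F}=y-\int\frac{1-e^{-sy}}s\,\mathrm d\nu(s),\qquad\Re y\ge0 .
$$
It follows that $|\Xi(y)-y|\le4$ and, for real $\tau$,
$$
\Re\,\Xi(i\tau)=-\int\frac{1-\cos s\tau}{s}\,\mathrm d\nu(s)\le-\tfrac12\big(1-\Re F(i\tau)\big).
$$
Moreover, $F(i\tau)\to0$ as $|\tau|\to\infty$, and $\Xi(y)\sim\frac23\sqrt{1-\theta}\,y^{3/2}$ near $0$. Therefore
$$
\Re\,\Xi(i\tau)\le-c\min(1,|\tau|^{3/2}),\qquad\Re\,\Xi(L+i\tau)\ge1. \tag{4.3}
$$

*Step 3: the paths.* Both $1-F_m$ and $1-F$ vanish simply at $0$, so their ratio tends to $1$ uniformly on bounded parts of $\Pi$. Together with (4.2), this gives
$$
\left|\sqrt{1-F_m}-\sqrt{1-F}\right|\le o(1)\min(|y|^{1/2},|y|^{-3/2})\qquad\text{on }\Pi .
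$$
Put $\Xi_m(y)=\int_0^y\sqrt{1-F_m}$. Since $|\arg\sqrt{1-F}|\le\pi/4$, for large $m$ we have on $\Pi\setminus\{0\}$
$$
|\arg\Xi_m'|\le\pi/3,\qquad|1-F_m|\asymp\min(1,|y|),\qquad|\Xi_m-\Xi|\le o(1)\min(1,|y|^{3/2}). \tag{4.4}
$$

In particular, $1-F_m$ avoids $(-\infty,0]$ on $\Delta_t\cup\Pi$, except at $\xi_1$. The phase $\Sigma$ thus continues from the real segment to a single-valued primitive of $\sqrt{1-F_m}\,\mathrm d\xi$ on this set. By bounded convergence $\Sigma(x_1)\to\xi_1$, and on $\Pi$
$$
\Sigma-\Sigma(x_1)=\Xi_m(y)/(bm).
$$

By (4.3) and (4.4), on each horizontal segment of $\Pi$ with $\Im y\neq0$, the function $\Re\,\Xi_m$ increases strictly from a negative to a positive value. Its zero set is therefore a graph over the imaginary axis, passing through $0$, with slope at most $\sqrt3$. The curve $S([-1,1])$ crosses $J$ transversally at both ends of $I_t$, so each half of the graph meets it.

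Applying $X$, we obtain level curves of $\Re\Sigma$ joining $x_1$ to real points $\tilde x_\pm\to x_\pm(t)$. Preceded by the real segments from $\pm1$ to $\tilde x_\pm$, they form two ascending paths as in Section 3.3. The increase of $\Re\Sigma$ along them is bounded below because $t<t_e$.

*Step 4: the error integral.* We have $|P'(x_1)|\asymp m$, so $m|\delta|\asymp(mh)^{2/3}\to0$. Since $P''=O(m^2)$ within distance $c/m$ of $x_1$, the first assumption of Lemma 3.3 holds.

On the level curves, (4.2) and (4.4) give
$$
|P|\asymp\min(1,|y|),\qquad|P^{(j)}|\le C+Cm^j(1+|y|)^{-2}\quad(j=1,2).
$$
Also $|y|\asymp|\Im y|$ and $|\mathrm dx|\le C|\mathrm d\Im y|/m$. By (3.1), for $0<s\le1$ the part with $|y|\ge s$ contributes at most $Cmh\,s^{-3/2}$ to $\mathcal E$. Taking $s=cB(mh)^{2/3}$ verifies the second assumption. Hence
$$
|W|=(1+o(1))e^{2\Re\Sigma(x_1)/h},\qquad \Re\Sigma(x_1)\to-t.\qquad\square
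$$

### 4.2. The lower bound

**Theorem 4.2.** *Let $z$ be simple and $1<\rho<\rho_*$. Let $m\to\infty$ and $mh\to0$, and let $\mathcal C$ be either $\mathcal P_m$ or $\mathcal A_\rho$. Then eventually*
$$
\big\{\|\mathcal R_q\|:\ q\in\mathcal C,\ \|q\|\le\rho^{-m}\big\}
$$
*is an interval that contains $\infty$ and whose lower end is $\exp\big((2t_\rho+o(1))/h\big)$.*

*Proof.* The admissible $q$ form a convex set, and $1/\|\mathcal R_q\|$ is Lipschitz in $q$. The values therefore form an interval.

Take any sequence of admissible $q$, and fix $t<t_\rho$. By (2.2) and (2.3), $q\to0$ uniformly near $X(\Delta_t)\cup[-1,1]$. With $P=Q+q$, the map $\Sigma\circ X$ tends to the identity near $\Delta_t$. There is thus a level curve $\Re\Sigma=-t$ close to $\Gamma_t$, with real endpoints $\tilde x_\pm$.

Follow $\phi$ from $-1$ to $\tilde x_-$ and along this curve to $\tilde x_+$. Follow $\psi$ from $1$ to $\tilde x_+$. Both paths ascend and have $\mathcal E=O(h)$, so both solutions have components $O(e^{-t/h})$ at $\tilde x_+$. Hence
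$$
|W|\le Ce^{-2t/h}. \tag{4.5}
$$
Lemma 3.2 gives $\liminf h\log\|\mathcal R_q\|\ge2t_\rho$.

Next fix $\rho'\in(\rho,\rho_*)$ and choose $\theta$ with $(\rho')^{1-2\theta}>\rho$. Lemma 4.1, applied to $\rho'$, gives $q_m\in\mathcal P_m$ with $\|q_m\|=o(\rho^{-m})$. By Lemma 3.2, $h\log\|\mathcal R_{q_m}\|\to2t_{\rho'}$. Letting $\rho'\downarrow\rho$ identifies the lower end of the interval.

It remains to make $z$ an eigenvalue. Keep $\rho'$ fixed and let $D(\lambda)=u(1)$, where
$$
h^2u''=(Q+\lambda q_m)u,\qquad u(-1)=0,\qquad hu'(-1)=1 .
$$
The function $D$ is entire. The error $\lambda q_m$ is admissible for $|\lambda|\le\lambda_0:=\rho^{-m}/\|q_m\|$, and $\lambda_0\to\infty$. On this disk Gronwall's inequality gives $h\log|D|<C_0$ for a constant $C_0$. Comparing the normalizations of $u$, $\phi$, and $\psi$ gives
$$
h\log|D|=h\log|W|-\Re\big(S(-1)+S(1)\big)+o(1).
$$
At $\lambda=1$ we have $h\log|W|\to-2t_{\rho'}$. At $\lambda=0$ the bound (4.5) holds for every $t<t_*$, so $\limsup h\log|W|\le-2t_*<-2t_{\rho'}$.

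Suppose that, along a subsequence, $D$ has no zero in the disk. Then $C_0-h\log|D|$ is positive and harmonic there, and it is bounded at $\lambda=1$. By Harnack's inequality its values at $0$ and $1$ differ by $O(1/\lambda_0)$, a contradiction. $\square$

Thus, for fixed $t>t_\rho$, such data cannot decide whether $z$ lies in the $e^{-2t/h}$-pseudospectrum. For fixed $t<t_\rho$ they guarantee that it does, although this level is far smaller than the error $\rho^{-m}$.

### 4.3. Stability beyond the critical ellipse

**Theorem 4.3.** *Let $z$ be regular. For small $h$,*
$$
\|\mathcal R_0\|\asymp h^{-1/2}e^{2t_*/h}.
$$
*If also $q$ is analytic near $E_{\rho_*}$ and $M_q:=\max_{E_{\rho_*}}|q|\le ch$, then*
$$
\|\mathcal R_q-\mathcal R_0\|\le C\,\frac{M_q}{h}\,\|\mathcal R_0\| .
$$

*Proof.* First take a sequence with $h\to0$ and $M_q=o(h)$, and use $P=Q$ and $g=q$. The last arch $X(I_{t_*})$ lies in $E_{\rho_*}$.

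In case (a), the two halves of this arch, preceded by real segments, form paths as in Section 3.3. Here $|\delta|\asymp h^{2/3}$, so the first assumption of Lemma 3.3 holds. Since $|k|^{-1}$ is integrable at a simple zero of $Q$, (3.1) gives $\mathcal E\le CB^{-3/2}+CM_q/h$ on the shortened paths. Thus $|W|=(1+o(1))e^{-2t_*/h}$.

In case (b), suppose that the last arch ends at $1$; the other case is symmetric. Following $\phi$ along the real axis and then the arch gives it the components $e^{S(1)/h}((1,0)+o(1))$ at $1$. Again $|W|=(1+o(1))e^{-2t_*/h}$.

The sequence was arbitrary. By Lemma 3.2 there is therefore $c>0$ such that $\|\mathcal R_q\|\asymp h^{-1/2}e^{2t_*/h}$ uniformly for $h\le c$ and $M_q\le ch$. For $q\ne0$, the analytic function $\lambda\mapsto\mathcal R_{\lambda q}$ is then bounded by $C\|\mathcal R_0\|$ on $|\lambda|\le ch/M_q$. The Schwarz lemma gives the estimate. $\square$

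**Corollary 4.4.** *The following hold as $h\to0$.*

1. *If $z$ is simple and $1<\rho<\rho_*$, then $d(\mathcal A_\rho,h)\ge c/h$. If $z$ is also regular, then $d(\mathcal A_\rho,h)\asymp\log\|\mathcal R_0\|$.*
2. *If $z$ is regular and $\rho>\rho_*$, then*
$$
d(\mathcal A_\rho,h)\le\frac{\log\rho}{\log(\rho/\rho_*)}\,\log\frac Ch=O(\log\log\|\mathcal R_0\|).
$$
3. *If $z$ is regular, then $d(\mathcal P_m,h)\le m\log\rho_*+\log(C/h)$ for every $m$. If also $m/\log(1/h)\to\infty$ and $mh\to0$, then*
$$
d(\mathcal P_m,h)=(1+o(1))\,m\log\rho_* .
$$

*Proof.* Suppose $h\,d(\mathcal A_\rho,h)\to0$ along a sequence. We can then choose $m\to\infty$ with $mh\to0$ and $m\log\rho>d(\mathcal A_\rho,h)$. This contradicts Theorem 4.2, whose interval contains both finite and infinite values. A Neumann series gives $d(\mathcal A_\rho,h)\le\log(2\|\mathcal R_0\|)$, which completes the first statement.

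The remaining upper bounds follow from Theorem 4.3 and (2.3). The lower bound in the third statement follows from Theorem 4.2 as $\rho\uparrow\rho_*$. $\square$

## 5. Example: the complex Airy operator

The potential $V(x)=ix$ is a standard model for the Orr–Sommerfeld operator [12, 13]. Every $z=a+ix_0$ with $a>0$ and $|x_0|<1$ is simple. With principal branches,
$$
S(x)=\tfrac23\left((z-ix)^{3/2}-a^{3/2}\right),\qquad X(\xi)=i\left(\left(a^{3/2}+\tfrac32\xi\right)^{2/3}-z\right).
$$
Let $z$ lie in the open triangle with vertices $\pm i$ and $1/\sqrt3$, so that $|x_0|+\sqrt3\,a<1$. Then $t_*=\frac23a^{3/2}<t_e$. The last arch consists of the two segments joining the turning point $-iz$ to $x_0\pm\sqrt3\,a$, so $z$ is regular. The rate in Theorem 4.3 agrees with the known one on the whole line [2]. Since ellipses are convex,
$$
\rho_*=\varrho(iz).
$$

Now let the error have degree $m$ and size $\rho^{-m}$, with $\log(1/h)\ll m\ll1/h$. Within the triangle, the dividing curve is the Bernstein ellipse itself, turned through a right angle. If $iz$ lies in the interior of $E_\rho$, every such error changes the resolvent norm by a factor $1+o(1)$. If $iz\notin E_\rho$, some such error makes $z$ an eigenvalue.

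At $z=0.4$, for instance, $\rho_*\approx1.477$. In this range of $m$ the potential requires about $0.17m$ decimal digits, whereas the normwise estimate calls for about $0.15/h$.

## 6. Extensions

### 6.1. Several crossings

For ellipses close to the interval, the lower bound does not need a single crossing.

**Theorem 6.1.** *Suppose that $z$ has at least one crossing and that all its crossings are nondegenerate. There is $\rho_0>1$ with the following property. If $1<\rho<\rho_0$, $m\to\infty$, and $mh\to0$, then eventually $\|\mathcal R_q\|$ takes both finite and infinite values on $\{q\in\mathcal P_m:\|q\|\le\rho^{-m}\}$. Consequently $d(\mathcal A_\rho,h)\ge c/h$ for small $h$.*

*Proof.* Choose $-1=e_0<\dots<e_N=1$ so that each crossing lies in one of the intervals $(e_{j-1},e_j)$ and each interval contains exactly one. On each of them define the phase, the arches, and the depth $t_{j,\rho}$ as before, with $\varrho$ still referring to $[-1,1]$. Take $\rho_0$ so close to $1$ that the closed regions swept out by the arches up to depths $t_{j,\rho_0}$ exist and are disjoint.

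For $1<\rho'<\rho_0$, let $x_j$ be the points of contact with $\partial E_{\rho'}$, and let $p_j$ be the corresponding polynomials in (4.1). Each $p_j$ is $O(m^{-2})$ within distance $O(1/m)$ of the other regions. We can therefore choose $q=\sum\alpha_jp_j$, with $\alpha_j\to-Q(x_j)$, so that $P=Q+q$ vanishes at every $x_j$. The bound (4.2) absorbs the extra terms, and the proof of Lemma 4.1 applies on every subinterval.

Let $u$ be the solution with $u(-1)=0$ and $hu'(-1)=1$. Suppose that its components at $e_{j-1}$, for the $j$th phase $\Sigma_j$, are $N_{j-1}(1,O(1))$. This holds for $j=1$ with $|N_0|\asymp1$. Apply Lemma 3.3 twice, giving the second solution the components $e^{\Sigma_j/h}(1,0)$ and then $e^{\Sigma_j/h}(1,-1)$ at $e_j$. This shows that both $|u_-|$ and $|u_++u_-|$ at $e_j$ are asymptotic to
$$
|N_{j-1}|\exp\Big(\Re\big(2\Sigma_j(x_j)-\Sigma_j(e_{j-1})-\Sigma_j(e_j)\big)/h\Big).
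$$
On passing to the next subinterval, $\kappa$ changes sign. This interchanges the components up to a unimodular factor, so the induction continues. We obtain
$$
h\log|u(1)|\to\int_{-1}^1|\Re\sqrt Q|\,\mathrm dx-2\sum_jt_{j,\rho'} .
$$

The limit is finite and strictly decreasing in $\rho'$. Construct $q^{(1)}$ and $q^{(2)}$ for two different parameters in $(\rho,\rho_0)$, with $\theta$ so small that both are $o(\rho^{-m})$. The Harnack argument in Theorem 4.2, applied to $q^{(1)}+\lambda(q^{(2)}-q^{(1)})$, gives an admissible error with $u(1)=0$. The last assertion follows as in Corollary 4.4. $\square$

If $\Im V$ is not constant on $[-1,1]$, the hypothesis holds at every point of $V([-1,1])+[0,\infty)$ off the curve $V([-1,1])$ and finitely many horizontal lines. This covers Davies's potential $ix^2$ on an interval.

### 6.2. Degrees of order $1/h$

At a sufficiently high degree, polynomial errors can make $z$ an eigenvalue as cheaply as arbitrary perturbations, up to a constant. Analyticity of $V$ is not needed.

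**Theorem 6.2.** *Let $V$ be measurable with $|V-z|\le M$ on $[-1,1]$, and let $0<h\le1$. There is $C=C(M)$ with the following property. If $C\le\|\mathcal R_0\|<\infty$, then some polynomial $q$ of degree at most $C/h$, with $\|q\|\le C/\|\mathcal R_0\|$, makes $z$ an eigenvalue. Hence*
$$
d(\mathcal P_m,h)=\log\|\mathcal R_0\|+O(1)\qquad\text{for } m\ge C/h .
$$

*Proof.* We begin with the standard Takagi argument. Let $\sigma=1/\|\mathcal R_0\|$, and take a singular pair with $(\mathcal L_0-z)v=\sigma u$ and $(\mathcal L_0-z)^*u=\sigma v$. The adjoint is the complex conjugate operator. Hence $v+\bar u$ and $i(v-\bar u)$ both solve $(\mathcal L_0-z)f=\sigma\bar f$, and one of them is nonzero. The potential $g=-\sigma\bar f/f$, set to zero where $f=0$, makes $z$ an eigenvalue. We replace it by a polynomial with the same transfer matrices.

Divide $[-1,1]$ into $n=\lceil2/(\vartheta h)\rceil$ cells of length $\ell=2/n$, with $\vartheta$ small. On a cell rescaled to $[0,1]$, the equation has the form $u''=\beta u$ with $\beta$ small. Its transfer matrix has determinant one, so it is determined by $T(\beta)=(T_{11},T_{12},T_{21})$. The map $T$ is analytic on $L^\infty(0,1)$, and
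$$
T'(0)\beta=\int_0^1\big(1-s,\ s(1-s),\ 1\big)\,\beta(s)\,\mathrm ds .
$$
The three weights are linearly independent, so $T'(0)$ has a linear right inverse with values in $C_c^\infty(0,1)$.

Applying this inverse cell by cell to $Z\in(\mathbb C^3)^n$ gives a smooth function $b_Z$ on $[-1,1]$ with $\|b_Z\|\le C|Z|_\infty$ and $\|b_Z'\|\le Cn|Z|_\infty$. Jackson's theorem provides a polynomial $p_Z$ of degree at most $An$, linear in $Z$, with $\|p_Z-b_Z\|\le C|Z|_\infty/A$.

Let $\Theta(Z)$ collect the values of $T$ on all cells for $\beta=(\ell/h)^2Q+p_Z$. For $A$ large and $\vartheta$ small, independently of $n$, the derivative of $\Theta$ is within $1/2$ of the identity on $|Z|_\infty\le\vartheta$. The transfer data of $Q+g$ differ from $\Theta(0)$ by $O(\sigma)$. For small $\sigma$, the contraction principle shows that they equal $\Theta(Z)$ for some $Z=O(\sigma)$. Then $q=(h/\ell)^2p_Z$ has the required properties. The matching upper bound for $d(\mathcal P_m,h)$ is the Neumann series bound. $\square$

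## 7. Conclusion

For one-dimensional Dirichlet Schrödinger operators with analytic potentials, at regular points and as $h\to0$, the accuracy required of the potential changes abruptly at one Bernstein ellipse. Below it, no method can reduce the number of digits called for in [6] by more than a constant factor. Above it, the requirement drops from order $\log\|\mathcal R\|$ to $O(\log\log\|\mathcal R\|)$.

The upper bounds concern the accuracy of the data. Their proofs suggest computing the Wronskian along the last arch, but we have not analyzed a floating-point implementation. The borderline case $\rho=\rho_*$, and the exact asymptotics of $d(\mathcal P_m,h)$ when $mh$ tends to a small positive limit, remain open.

## References

1. A. Aslanyan and E. B. Davies, *Spectral instability for some Schrödinger operators*, Numer. Math., 85 (2000), pp. 525–552.
2. W. Bordeaux Montrieux, *Estimation de résolvante et construction de quasimode près du bord du pseudospectre*, arXiv:1301.3102, 2013.
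3. E. B. Davies, *Semi-classical states for non-self-adjoint Schrödinger operators*, Comm. Math. Phys., 200 (1999), pp. 35–41.
4. L. Demanet and A. Townsend, *Stable extrapolation of analytic functions*, Found. Comput. Math., 19 (2019), pp. 297–331.
5. N. Dencker, J. Sjöstrand, and M. Zworski, *Pseudospectra of semiclassical (pseudo-)differential operators*, Comm. Pure Appl. Math., 57 (2004), pp. 384–415.
6. K. Deng, X. Liu, and K. Xu, *A continuous approach to computing the pseudospectra of linear operators*, arXiv:2405.03285, 2024.
7. M. V. Fedoryuk, *Asymptotic Analysis: Linear Ordinary Differential Equations*, Springer, 1993.
8. M. Hager, *Instabilité spectrale semiclassique d'opérateurs non-autoadjoints II*, Ann. Henri Poincaré, 7 (2006), pp. 1035–1064.
9. F. W. J. Olver, *Asymptotics and Special Functions*, Academic Press, 1974.
10. P. Painlevé, *Analyse des travaux scientifiques*, Gauthier-Villars, 1900.
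11. V. L. Pokrovskii and I. M. Khalatnikov, *On the problem of above-barrier reflection of high-energy particles*, Soviet Phys. JETP, 13 (1961), pp. 1207–1210.
12. S. C. Reddy, P. J. Schmid, and D. S. Henningson, *Pseudospectra of the Orr–Sommerfeld operator*, SIAM J. Appl. Math., 53 (1993), pp. 15–47.
13. A. A. Shkalikov, *Spectral portraits of the Orr–Sommerfeld operator with large Reynolds numbers*, J. Math. Sci., 124 (2004), pp. 5417–5441.
14. J. Sjöstrand, *Non-Self-Adjoint Differential Operators, Spectral Asymptotics and Random Perturbations*, Birkhäuser, 2019.
15. L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, BIT, 60 (2020), pp. 901–915.
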